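# Stable Forward Selection and Sharp Oracle Inequalities Without a Sparse Eigenvalue Condition

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study least squares regression with many basis functions and an arbitrary mean vector. Zhang's forward-backward greedy algorithm (FoBa) satisfies an oracle inequality with two desirable properties:**

- **its leading constant is one;**
- **the logarithm of the dimension is paid only for coefficients near the noise level.**

**That result requires every small set of basis functions to be well conditioned. We obtain both properties in polynomial time without this requirement. We assume only that the features of the target vector cannot be replaced by a few other features. This assumption can hold when the sparse eigenvalue and the compatibility constant are zero and the Lasso fails for every tuning parameter. Our method selects features in a randomized, stable manner, so that even its mistakes carry little information about the noise. We also give a deterministic forward-backward method that removes a factor of the inverse sparse eigenvalue from each of the three places where it enters the FoBa theorem. Both methods need to know only the noise level.**

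***Index Terms*—Feature selection, greedy algorithms, identifiability, oracle inequalities, stability.**

## I. Introduction

Suppose that we observe $y\in R^n$ and fixed feature vectors $f_1,\dots,f_d\in R^n$, the columns of a matrix $X$. We wish to estimate $\mathbf Ey$ by $X\hat\beta$. When $d$ is large, a natural benchmark is a sparse vector $\bar\beta$, with support $\bar F$ of size $\bar k\ge1$. We do not assume that $\mathbf Ey=X\bar\beta$. An estimator is judged by its excess error
$$\mathcal R(\hat\beta)=\|X\hat\beta-\mathbf Ey\|^2-\|X\bar\beta-\mathbf Ey\|^2,$$
where $\|\cdot\|$ is the Euclidean norm.

At noise level $\sigma$, least squares on $\bar F$ has excess error $O(\sigma^2\bar k)$. Searching for $\bar F$ generally costs a factor $\ln d$, but large coefficients should be exempt from this cost. Zhang [1, Theorem 3.1] proved such an exemption for FoBa in terms of the sparse eigenvalue
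$$\rho=\rho(s)=\inf\{\|X\beta\|^2/(n\|\beta\|^2):\ 0<\|\beta\|_0\le s\}.$$
If $32(\bar k+1)\le(0.8s-2\bar k)\rho^2$ and FoBa is tuned using $\rho$, then with probability $1-\eta$ a suitable iterate satisfies
$$\mathcal R(\hat\beta)=O\big(\bar k+\ln(e/\eta)+\rho^{-2}\Delta k\ln d\big)\sigma^2. \tag{1}$$
Here $\Delta k$ counts the $j\in\bar F$ with $\bar\beta_j^2$ below a cutoff of order $\sigma^2\ln d/(n\rho^3)$.

Related work falls into four groups.

- **Greedy algorithms.** Forward selection was analyzed further in [2]–[4]. The method of [5] approximately matches the training error of $\bar\beta$ with $O(\kappa\bar k)$ features, where $\kappa$ is a restricted condition number. Under a small-set expansion hypothesis, the exponent of $\kappa$ cannot be lowered [6].
- **Convex regularization.** The Lasso and Slope satisfy oracle inequalities with leading constant one under restricted eigenvalue conditions [7], [8]. These bounds charge a logarithm to every coefficient.
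- **Concave regularization and thresholding.** These methods benefit from large coefficients [9]–[12]. The closest result is due to Feng and Zhang [10]. In the linear model, they obtain error of order $\sigma^2(\bar k+\Delta k\ln(d/\bar k))$ under a restricted eigenvalue condition.
- **Subset selection.** Exhaustive search needs no eigenvalue condition. Its success depends on an identifiability margin, which measures how well other features can replace those of the target [13], [14]. The polynomial-time method studied in [14] still uses a restricted condition number.

We show that an identifiability condition is enough for a polynomial-time method to satisfy an inequality of the form (1).

*Definition 1.1:* For $s\ge\bar k$, the margin $\omega=\omega(\bar\beta,s)$ is the largest number in $[0,1]$ such that
$$\frac1n\|X(\beta-\bar\beta)\|^2\ \ge\ \omega\sum_{j\in\bar F:\ |\beta_j|\le|\bar\beta_j|/2}(\beta_j-\bar\beta_j)^2 \tag{2}$$
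whenever $|\mathrm{supp}(\beta)\cup\bar F|\le s$. We define $\omega_0$ in the same way, summing only over $j\in\bar F$ with $\beta_j=0$.

*Assumption 1.1:* We have $\|f_j\|^2\le n$ for all $j$. The coordinates of $\xi=y-\mathbf Ey$ are independent, and $\mathbf Ee^{t\xi_i}\le e^{\sigma^2t^2/2}$ for all $i,t$ and a known $\sigma>0$.

Clearly $\omega\ge\rho(s)$. The gap can be extreme: duplicating a feature outside $\bar F$ makes $\rho(2)=0$ and leaves $\omega$ unchanged.

The number $\omega_0$ measures the cost of omitting features of the target. It is a differently normalized version of the margin in [13], [14]. Related conditions on a single target appear in greedy approximation theory [3]. Bounding $\omega$ away from zero is equivalent to bounding $\omega_0$ away from zero.

*Proposition 1.1:* Under Assumption 1.1, $\omega_0^{3/2}/144\le\omega\le\omega_0$.

Table I summarizes our bounds. The main result is Theorem 3.1, in which no eigenvalue appears.

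**TABLE I. Bounds on $\mathcal R(\hat\beta)/\sigma^2$, omitting absolute constants**

| | Required $s$ | Cost per small coefficient | Cutoff for $n\bar\beta_j^2/\sigma^2$ | Remaining terms |
|---|---|---|---|---|
| FoBa [1] | $\bar k/\rho^2$ | $\ln d/\rho^2$ | $\ln d/\rho^3$ | $\bar k+\ln(e/\eta)$ |
| Theorem 2.1 | $\bar k/\omega$ | $\ln(8d/\bar k)/\omega$ | $\ln(8d/\bar k)/(\omega\rho)$ | $\bar k+\ln(e/\eta)$ |
| Theorem 3.1 | $\bar k/\omega$ | $\ln d/\omega$ | $\ln d/\omega^2$ | $\bar k+\ln^2(e/(\omega\eta))$ |

The two theorems are stated in the units above. Everything else uses *standard units*, in which $X,y,\beta$ are replaced by $X/\sqrt n$, $y/\sigma$, $\sqrt n\beta/\sigma$. Then $\|f_j\|\le1$, the noise level is one, and $n$ disappears from (2) and from the definition of $\rho$. We write $v_S$ for the restriction of $v$ to $S$, and $P_S$ for the projection onto the span of $\{f_j:j\in S\}$. The letter $C$ denotes an absolute constant that may vary from line to line.

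## II. Forward and Backward Greedy Steps

We first examine what can be achieved by correcting mistakes, as FoBa does. Let $\hat\beta(G)$ be the minimum norm least squares solution supported in $G$. Let $r_G=y-X\hat\beta(G)$ and $Q(G)=\|r_G\|^2$.

A forward step adds an index $j\notin G$ that maximizes $|f_j^\top r_G|$, if any index remains. Let $G^{+t}$ be the result of $t$ such steps. Let $F_{[q]}$ consist of the $q$ indices in $F$ with largest $|\hat\beta(F)_j|$. Ties are broken by index. We use a model selection penalty of the type in [15]:
$$p(t)=\sum_{i=1}^t\epsilon_i,\qquad \epsilon_i=3000\ln\frac{8d}{\min(i,d)}.$$

> let $F=\emptyset$
>
> **repeat**
>
> - let $G$ minimize $Q(G)+p(|G|)$ over the sets $(F_{[q]})^{+t}$ and $F\cup\emptyset^{+t}$, where $0\le q\le|F|$ and $0\le t\le d$
> - **if** $Q(F)+p(|F|)\le Q(G)+p(|G|)+1$, **return** $F$ and $\hat\beta(F)$
> - let $F=G$

*Fig. 1. Forward-backward selection with regrowth.*

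This procedure may delete many features at once, and it judges a deletion only after forward steps have had a chance to repair it. Block exchanges also occur in [16]. The union moves are motivated by Audibert's star estimator [17].

After the first round, the objective is at most $Q(\{1,\dots,d\})+p(d)+1$, and $p(d)=O(d)$. Hence there are $O(d)$ rounds, each with $O(d^2)$ least squares fits.

**Theorem 2.1:** Let Assumption 1.1 hold. Consider any $\bar\beta\ne0$ and any integer $s\le d$ such that $s\ge40\bar k/\omega$, where $\omega=\omega(\bar\beta,s)$. For every $\eta\in(0,1)$, with probability at least $1-\eta$, the output of Fig. 1 satisfies
$$\mathcal R(\hat\beta(F))+\sigma^2|F-\bar F|\le C\sigma^2\Big[\bar k+\ln\frac e\eta+\frac{\Delta k}{\omega}\ln\frac{8d}{\bar k}\Big],$$
where
$$\Delta k=|\{j\in\bar F:\ n\,\omega\,\rho(s)\,\bar\beta_j^2<C\sigma^2\ln(8d/\bar k)\}|.$$

The hypothesis of (1) implies $s\ge40\bar k/\rho^2\ge40\bar k/\omega$. Thus Theorem 2.1 applies whenever (1) does and, up to absolute constants, gives a bound at least as strong. It always concerns the final output, and the algorithm does not use $\rho$, $\omega$, $s$ or $\bar k$.

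One dependence on $\rho$ remains. If $\rho(s)=0$, every coefficient counts as small. The reason is that backward steps recognize irrelevant features by their small coefficients, and collinear features may have large coefficients that cancel.

## III. Stable Forward Selection

To remove this last dependence, we allow irrelevant features to stay in the model. A fixed set of $O(\bar k)$ extra features costs only $O(\sigma^2\bar k)$. The factor $\ln d$ arises when the features are chosen to fit the noise. It is therefore enough to make the selected set nearly independent of the noise.

The procedure in Fig. 2 maintains a set $S$ of unpenalized features. Each stage solves an elastic net problem [18] for a perturbed response $\tilde y$:
$$\min_\beta\ \|\tilde y-X\beta\|^2+\sum_{j\notin S}\big(2\lambda|\beta_j|+\gamma\beta_j^2\big). \tag{3}$$
Features whose coefficients exceed random thresholds then join $S$. Each stage also records a candidate $(\beta,S,b)$, where $b$ measures the complexity of $S$. The absolute constants $c_0$ and $c_1$ come from Lemmas C.2 and C.4.

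> let $L=\ln(8d)$ and $\lambda=\sqrt{48c_0L}$
>
> let $\tilde y=y+w$, with independent $w\sim N(0,16I)$
>
> let $J\ge0$ be the least integer with $2^J\ge\|\tilde y\|^2$
>
> record the candidate $(0,\emptyset,0)$
>
> **for** each run $g=0,\dots,\lfloor\log_2d\rfloor$
>
> - let $S=\emptyset$ and $K=0$
> - **for** each stage $t=J,J-1,\dots,-g-\lceil\log_2L\rceil$
>   - let $\gamma=2^{-g-\max(t,0)}$ and $i=\max(-t,0)$
>   - let $\beta$ solve (3), and record $(\beta,S,K+2^i+g^2)$
>   - let $z_j=\gamma|\beta_j|/\lambda$ for $j\notin S$, and increase $K$ by $\|z\|^2$
>   - draw independent $u_{t,j}$, uniform on $[2,3]$
>   - add to $S$ every $j\notin S$ with $z_j\ge u_{t,j}$
>
> **return** the combination $\hat\beta$ of the candidates defined by (4)

*Fig. 2. Stable forward selection.*

Index the candidates by $a$. The output is $\hat\beta=\sum_a\theta_a\beta^a$, where the probability vector $\theta$ minimizes
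$$\frac12\Big\|\tilde y-X\sum_a\theta_a\beta^a\Big\|^2+\sum_a\theta_a\Big(\frac12\|\tilde y-X\beta^a\|^2+\lambda\|\beta^a_{S_a^c}\|_1+4c_1b_a\Big). \tag{4}$$
In all, the method solves $O(L^2+L\ln(2+\|\tilde y\|))$ convex quadratic programs.

Several ingredients are borrowed. Removing the penalty from large coefficients is the idea of multistage relaxation [9]. Criterion (4) is a penalized form of Q-aggregation [19]. Concentration of penalized estimators through their Lipschitz dependence on the data is used in [20]. Random thresholds come from replicable learning [21], and description length bounds from adaptive data analysis [22]. Our main technical contribution is Lemma C.4, which controls the information accumulated over all stages on the same data.

**Theorem 3.1:** Let Assumption 1.1 hold. Consider any $\bar\beta\ne0$ and any integer $s\le d$ such that $s\ge10^6\,\bar k/\omega$, where $\omega=\omega(\bar\beta,s)$. Define the set of small coefficients by
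$$\Lambda=\{j\in\bar F:\ n\omega^2\bar\beta_j^2<C\sigma^2\ln(8d)\}.$$
For every $\eta\in(0,1)$, with probability at least $1-\eta$, the output of Fig. 2 satisfies
$$\mathcal R(\hat\beta)\le C\sigma^2\Big[\bar k+\ln^2\frac e{\omega\eta}\Big]+C\sigma\sqrt{n\ln(8d)}\,\|\bar\beta_\Lambda\|_1. \tag{5}$$
In particular,
$$\mathcal R(\hat\beta)\le C\sigma^2\Big[\bar k+\ln^2\frac e{\omega\eta}+\frac{|\Lambda|\ln(8d)}{\omega}\Big]. \tag{6}$$

The probability covers the noise and the randomization of the algorithm. The mean $\mathbf Ey$ is arbitrary, and the same estimator serves for every $\bar\beta$, $s$ and $\eta$.

Suppose that $\omega$ is bounded below and that all coefficients on $\bar F$ exceed a suitable multiple of $\sigma\sqrt{\ln d/n}$. At any fixed confidence level, the excess error is then $O(\sigma^2\bar k)$, as if $\bar F$ were known. This holds however collinear the irrelevant features are among themselves. If some coefficients are small, (5) charges them only in proportion to their size.

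## IV. Stable Forward Selection Versus Lasso

The following example shows that Theorem 3.1 reaches beyond restricted eigenvalue and compatibility conditions. Let $\bar k\ge8$, $m\ge\bar k^2$ and $n=d=\bar k+m$. Let $\mathbf 1'$ and $\mathbf 1''$ be the indicator vectors of the first $\bar k$ and the last $m$ coordinates. Define unit vectors
$$f_j=e_j\quad(j\le\bar k),\qquad f_{\bar k+i}=\frac2{\bar k}\mathbf 1'+\alpha\Big(e_{\bar k+i}-\frac{\mathbf 1''}m\Big)\quad(i\le m),$$
where $\alpha^2=(1-4/\bar k)/(1-1/m)\in[1/2,1]$. Let $\bar\beta_j=m^29^j$ for $j\le\bar k$, and let the other coefficients be zero. Let $y\sim N(X\bar\beta,I)$.

*Proposition 4.1:* In this example:

1. $\omega(\bar\beta,s)\ge1/3$ for $\bar k\le s\le\bar k^2/16$.
2. $\rho(s)\le\bar k/(2s)$ for $2\bar k\le s\le d$. Moreover, $Xv=0$ for some $v\neq0$ with $\|v_{\bar F^c}\|_1=\|v_{\bar F}\|_1/2$.
3. There is a $\chi^2_{m-1}$ variable $Z$ such that every Lasso solution, at every regularization parameter, has excess error at least $\min(m,Z)$.

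By the second statement, the hypothesis of (1) fails for every $s$, and the restricted eigenvalue and compatibility constants vanish. By the third, the Lasso has error of order $n$ or more with high probability, even with the best data-dependent tuning. For large $\bar k$, Theorem 3.1 gives error $O(\bar k)$, however large $n$ is.

## V. Discussion

The two main properties of the FoBa inequality do not require a well-conditioned design. Identifiability of the target among models of size $O(\bar k/\omega)$ is sufficient.

Theorem 3.1 has some costs that Theorem 2.1 does not. Its estimator is randomized and need not be sparse, its confidence term is a squared logarithm, and it has $\ln d$ in place of $\ln(d/\bar k)$. We do not know whether one method can combine the advantages of both theorems, and we do not claim that the powers of $\omega$ are optimal. Our numerical constants are larger than those of [1] and are not intended for practical tuning.

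## Appendix A: Proofs of Theorems

Both proofs have a deterministic part and a stochastic part. The deterministic part (Appendix B) compares the training error of the estimator with that of $\bar\beta$, and retains a multiple of the squared distance between the two fits. The stochastic part (Appendix C) shows that this squared distance and the penalty together absorb the noise. This is what gives the leading constant one.

For Theorem 3.1, the difficulty is that information about the noise can grow geometrically from one stage to the next. About $\ln\ln d$ stages are needed at the final scale, and they amplify the information by a small power of $\ln d$. Random thresholds reduce the information introduced at each stage by a factor of order $\sqrt{\ln d}$, which offsets the amplification.

### A. Proof of Theorem 2.1

Use the notation of Lemma B.2. Expanding the squares gives
$$\mathcal R(\hat\beta(F))=D+2\xi^\top X(\hat\beta(F)-\bar\beta)\le D+h/65+65\|P_{F\cup\bar F}\xi\|^2.$$
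Apply Lemmas B.2 and C.1. The coefficient of $\nu\ln(8d/(\bar k+\nu))$ in the resulting bound is $260-3000/11<-1$. Therefore
$$\mathcal R(\hat\beta(F))+\nu\le6390\bar k+2+260\ln(2/\eta)+26\epsilon_{\bar k}\Delta/\omega.$$
This proves the theorem. ∎

### B. Proof of Theorem 3.1

Let $\zeta=\tilde y-\mathbf Ey$. For each candidate, put
$$h_a=\|X(\beta^a-\bar\beta)\|^2,\qquad \mathrm{pen}_a=\lambda\|\beta^a_{S_a^c}\|_1+4c_1b_a.$$
Let $*$ denote the candidate given by Lemma B.3, and let $\Gamma_*$ be its score.

The objective (4) is its first term plus a linear function of $\theta$. Its value at the vertex $*$ therefore exceeds its minimum by at least $\frac12\|X(\hat\beta-\beta^*)\|^2$. For every vector $v$,
$$\sum_a\theta_a\|v-X\beta^a\|^2=\|v-X\hat\beta\|^2+\sum_a\theta_a\|X(\beta^a-\hat\beta)\|^2.$$
Using this identity with $v=\tilde y$ and with $v=X\beta^*$, we obtain
$$\|\tilde y-X\hat\beta\|^2+\sum_a\theta_a\Big(\tfrac12\|X(\beta^a-\beta^*)\|^2+\mathrm{pen}_a\Big)\le\|\tilde y-X\beta^*\|^2+\mathrm{pen}_*.$$
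Since $\frac12\|X(\beta^a-\beta^*)\|^2\ge h_a/4-h_*/2$, it follows that
$$\|\tilde y-X\hat\beta\|^2-\|\tilde y-X\bar\beta\|^2+\sum_a\theta_a(h_a/4+\mathrm{pen}_a)\le\Gamma_*+4c_1b_*. \tag{7}$$

Let $N(S)$ be the distance from $\zeta$ to the set $\mathcal C_S$ of Lemma C.3. Splitting $\zeta$ into its nearest point in $\mathcal C_{S_a}$ and the remainder gives
$$2\zeta^\top X(\beta^a-\bar\beta)\le\lambda\|\beta^a_{S_a^c}\|_1+2N(S_a)\sqrt{h_a}\le\lambda\|\beta^a_{S_a^c}\|_1+h_a/4+4N(S_a)^2.$$
On the event of Lemma C.4, this is at most $\mathrm{pen}_a+h_a/4+4c_1(\bar k+\ln^2(e/\eta))$. Also,
$$\mathcal R(\hat\beta)=\|\tilde y-X\hat\beta\|^2-\|\tilde y-X\bar\beta\|^2+2\sum_a\theta_a\zeta^\top X(\beta^a-\bar\beta).$$
Hence (7) yields
$$\mathcal R(\hat\beta)\le\Gamma_*+4c_1\big(b_*+\bar k+\ln^2(e/\eta)\big).$$
Lemma B.3 now gives (5). Bounding each coefficient in $\Lambda$ by the cutoff gives (6). ∎

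### C. Proof of Proposition 1.1

The upper bound is immediate. For the lower bound, assume $\omega_0>0$. Take $\beta$ as in (2), let $M$ be the set over which the sum runs, and let $v=\bar\beta-\beta$. Then $v_j/\bar\beta_j\in[1/2,3/2]$ on $M$.

Put $\delta=\sqrt{\omega_0}/4$. Cover $[1/2,3/2]$ by at most $1/\delta$ intervals of radius $\delta$ centered in it. For one center $x$, the set $M'=\{j\in M:|v_j/\bar\beta_j-x|\le\delta\}$ satisfies $\|\bar\beta_{M'}\|^2\ge\delta\|\bar\beta_M\|^2$.

The vector $\beta'=\bar\beta-v/x$ has $|\beta'_j|\le2\delta|\bar\beta_j|$ on $M'$. Multiply each of these coordinates independently by $0$ or $2$, with equal probabilities. Applying the definition of $\omega_0$ and taking expectations gives
$$\tfrac12\omega_0\|\bar\beta_{M'}\|^2\le4\|Xv\|^2+4\delta^2\|\bar\beta_{M'}\|^2.$$
Thus $\|Xv\|^2\ge\omega_0^{3/2}\|\bar\beta_M\|^2/64\ge\omega_0^{3/2}\|v_M\|^2/144$. ∎

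### D. Proof of Proposition 4.1

Write $\beta=(b,c)\in R^{\bar k}\times R^m$. Let $\bar c$ be the mean of $c$, and put $t=2m\bar c/\bar k$ and $v=\bar\beta_{\bar F}-b$. Then
$$\|X(\beta-\bar\beta)\|^2=\sum_{j\le\bar k}(v_j-t)^2+\alpha^2\sum_{i\le m}(c_i-\bar c)^2. \tag{8}$$

1) If $c$ has at most $s\le\bar k^2/16$ nonzero entries, the last term of (8) is at least $\alpha^2(m\bar c)^2(1/s-1/m)\ge t^2$. On $M=\{j:|b_j|\le\bar\beta_j/2\}$, the $v_j$ are positive and successive ones have ratio at least 3. Hence $\|v_M\|_1^2\le\min(|M|,2)\|v_M\|^2$. Minimizing over $t$ shows that (8) is at least
$$\|v_M\|^2-\|v_M\|_1^2/(|M|+1)\ge\|v_M\|^2/3.$$

2) Let $q=s-\bar k$. Take the vector equal to $-1$ on $\bar F$, to $\bar k/(2q)$ on $q$ other coordinates, and to zero elsewhere. Its squared norm is at least $\bar k$, and its image has squared norm at most $\bar k^2/(4q)$. This bounds $\rho(s)$. For $q=m$, it is the required null vector.

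3) Let $\Pi$ project onto the vectors that are supported on the last $m$ coordinates and sum to zero. Put $Z=\|\Pi\xi\|^2$. Consider a Lasso solution with a positive parameter and with error less than $m$.

Some $b_j$ is nonpositive, since otherwise a small move along the null vector would reduce the $L_1$ norm. By (8), $t\ge9m^2-\sqrt m$, and so $\bar c\ge32m$. Also $|c_i-\bar c|\le\sqrt{2m}$, so every $c_i$ is positive.

The optimality conditions now show that $f_{\bar k+i}^\top(y-X\beta)$ does not depend on $i$. The same is true when the parameter is zero. Thus $\Pi(y-X\beta)=0$, which means that $\Pi X(\beta-\bar\beta)=\Pi\xi$. The error is therefore at least $Z$. ∎

## Appendix B: Properties of the Algorithms

The statements in this appendix are deterministic. For a set $G$, let
$$D(G)=Q(G)-\|y-X\bar\beta\|^2,\qquad h(G)=\|X(\hat\beta(G)-\bar\beta)\|^2.$$
The normal equations give $D(G)+h(G)=2r_G^\top X\bar\beta$. For $G\subset U$, they also give $Q(G)-Q(U)=\|X(\hat\beta(G)-\hat\beta(U))\|^2$.

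The first lemma is a forward selection bound in the line of [2], [3]. It includes the quadratic term that we need to absorb the noise.

*Lemma B.1:* Let $m=|\bar F-G|$ and $T=\lceil16m/\omega\rceil$. If $|G|+T+\bar k\le s$, then every $U\supset G^{+T}$ satisfies $D(U)+h(U)/4\le0$.

*Proof:* If $m=0$, then $D(U)=-h(U)$. Otherwise, suppose that the claim fails. For $0\le t<T$, write $G_t=G^{+t}$, $a_t=\|X^\top r_{G_t}\|_\infty$ and $v_t=Q(G_t)-Q(U)$. Then
$$v_t<D(G_t)+h(U)/4\le D(G_t)+h(G_t)/2+v_t/2.$$
Rearranging and using (2), we obtain
$$v_t<4r_{G_t}^\top X\bar\beta-h(G_t)\le\Phi(a_t),\qquad \Phi(a)=\sum_{j\in\bar F-G}(4a|\bar\beta_j|-\omega\bar\beta_j^2)_+.$$
In particular, $a_t>0$.

Step $t$ decreases $Q$ by at least $a_t^2$. Considering the first $t$ with $a_t\le a$ shows that
$$\sum_{t<T:\ a_t\le a}a_t^2\le\Phi(a),$$
with strict inequality when the sum is nonempty. Multiply by $2a^{-3}$ and integrate over $a>0$. Each $t$ contributes $1$ on the left, and each $j$ contributes $16/\omega$ on the right. Thus $T<16m/\omega$, a contradiction. ∎

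The next lemma describes the output of Fig. 1.

*Lemma B.2:* Assume $s\ge40\bar k/\omega$. For the output $F$, let $D=D(F)$, $h=h(F)$ and $\nu=|F-\bar F|$. Let $\epsilon=\epsilon_{\bar k}$, and let $\Delta$ count the $j\in\bar F$ with $\omega\rho\bar\beta_j^2<2040\epsilon$. Then
$$D+h/65+\nu\epsilon_{\bar k+\nu}/11\le6000\bar k+2+26\epsilon\Delta/\omega.$$

*Proof:* Put $B=\sum_{i\le\bar k}(\epsilon_i-\epsilon)=3000\ln(\bar k^{\bar k}/\bar k!)\le3000\bar k$. Since the $\epsilon_i$ are nonincreasing, all integers $q,t\ge0$ satisfy
$$p(t)\le p(\bar k)+(t-\bar k)\epsilon,\qquad p(q+t)-p(q)\le B+t\epsilon. \tag{9}$$

Suppose that $U\supset F$ is examined in the last round and that $D(U)+h(U)/4\le0$. With $v=Q(F)-Q(U)$, we have $h\le\frac54h(U)+5v$. The stopping rule then gives
$$D+h/5\le2v\le2\big(p(|U|)-p(|F|)+1\big). \tag{10}$$

*Case 1: $|F|\le22\bar k/\omega$.* If $\rho>0$, put $\tau^2=2040\epsilon/(\omega\rho)$ and $H=\{j:|\hat\beta(F)_j|\ge\tau/2\}$. Apart from at most $\Delta$ indices, every $j$ in the symmetric difference $H\triangle\bar F$ has $|\hat\beta(F)_j-\bar\beta_j|\ge\tau/2$. Hence
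$$|H\triangle\bar F|\le\Delta+\omega h/(510\epsilon).$$
If $\rho=0$, the same bound holds with $H=\emptyset$. In both situations $H=F_{[q]}$ for some $q$, and
$$Z:=B+1+17\epsilon|H\triangle\bar F|/\omega\le B+1+17\epsilon\Delta/\omega+h/30.$$

Let $m=|\bar F-H|$ and $T=\lceil16m/\omega\rceil\le17m/\omega$. Lemma B.1 gives $D(H^{+T})\le0$. Since $|\bar F-F|\le m$, (9) gives
$$p(|H^{+T}|)\le p(\bar k)+(|H-\bar F|+T-m)\epsilon,$$
$$p(|F|)\ge p(\bar k)+\nu\epsilon_{\bar k+\nu}-B-m\epsilon.$$
The stopping rule therefore implies $D+\nu\epsilon_{\bar k+\nu}\le Z$.

Lemma B.1, started from $F$, also applies to $U=F^{+T}$. By (9) and (10), $D+h/5\le2Z$. Averaging the two bounds yields
$$D+h/20+\nu\epsilon_{\bar k+\nu}/2\le\tfrac32(B+1)+26\epsilon\Delta/\omega,$$
which implies the claim.

*Case 2: $|F|>22\bar k/\omega$.* Let $G=\emptyset^{+\lceil16\bar k/\omega\rceil}$, so that $|G|\le\frac{17}{22}|F|$. Put $Y=|F|\epsilon_{|F|}\ge\nu\epsilon_{\bar k+\nu}$. Lemma B.1 applies to $G$ and to $F\cup G$. The stopping rule and (10) give
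$$D+\tfrac5{22}Y\le1,\qquad D+h/5\le\tfrac{34}{22}Y+2.$$
Combining these with weights $12/13$ and $1/13$ gives $D+h/65+Y/11\le2$. ∎

We now turn to Fig. 2. Define the score of a candidate $(\beta,S,b)$ by
$$\Gamma=\|\tilde y-X\beta\|^2-\|\tilde y-X\bar\beta\|^2+\tfrac12\|X(\beta-\bar\beta)\|^2+\lambda\|\beta_{S^c}\|_1.$$

*Lemma B.3:* Under the hypotheses of Theorem 3.1, for every $\tilde y$ and every choice of thresholds, some candidate satisfies
$$\Gamma\le C(\bar k+\lambda\|\bar\beta_\Lambda\|_1),\qquad b\le C(\bar k+\ln^2(e/\omega)).$$

*Proof:* If $\|X\bar\beta\|\ge4\|\tilde y\|$, the zero candidate has $\Gamma\le0$. Otherwise, (2) with $\beta=0$ gives $\|\bar\beta\|\le4\|\tilde y\|/\sqrt\omega$.

Consider the run $g$ with $640/\omega\le2^g<1280/\omega$. It exists because $d\ge10^6/\omega$. At stage $t$, with $S$ taken before its update, put
$$\tau_t=\frac\lambda\gamma,\qquad V_t=\sum_{j\in\bar F-S}\Big(\frac{|\bar\beta_j|}{\tau_t}+\frac{\bar\beta_j^2}{\tau_t^2}\Big),\qquad w_t=\sum_{j:\ |\bar\beta_j|<6\tau_t}\frac{|\bar\beta_j|}{\tau_t}.$$
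We have $V_J\le2\bar k$, because $\tau_J\ge\|\bar\beta\|$. Summing a geometric series for each $j$ gives $\sum_{t\ge1}w_t\le12\bar k$. Also $W:=\tau_0w_0\le\|\bar\beta_\Lambda\|_1$, provided that the constant defining $\Lambda$ is large enough.

Let $h=\|X(\beta-\bar\beta)\|^2$. The objective (3) at $\bar\beta$ exceeds its minimum by at least $h$. Therefore
$$\Gamma+h/2+\lambda\tau_t(\|z\|_1+\|z\|^2)\le2\lambda\tau_tV_t. \tag{11}$$
Say that a stage *fails* if
$$\Gamma>R_0:=1256\bar k\lambda^2/L+208\lambda W.$$

We show by induction that, if all stages before $t$ fail, then
$$\sum_{r=t}^JV_r\le628\bar k. \tag{12}$$
This holds for $t=J$. Suppose that it holds at $t$ and that stage $t$ also fails. By (11),
$$h\le4\gamma\tau_t^2V_t,\qquad\|\beta_{S^c}\|_1\le2\tau_tV_t.$$
Before the update, (11) and (12) also give $K\le1256\bar k$ and $|S|\le K/4\le314\bar k$.

We sparsify the part $v$ of $\beta$ outside $S\cup\bar F$ by Maurey's sampling argument [23]. If $v\ne0$, replace it by the average of $\lceil s/2\rceil$ independent vectors, each equal to $\|v\|_1\mathrm{sign}(v_j)e_j$ with probability $|v_j|/\|v\|_1$. The expected squared error increases by at most $2\|v\|_1^2/s$. Thus there is a $\beta'$ that agrees with $\beta$ on $\bar F$, has $|\mathrm{supp}(\beta')\cup\bar F|\le s$, and satisfies
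$$\|X(\beta'-\bar\beta)\|^2\le\tau_t^2V_t(4\gamma+8V_t/s)\le\omega\tau_t^2V_t/80.$$

Let $M$ consist of the $j$ with $|\bar\beta_j|\ge6\tau_t$ that remain outside $S$ after the update. These indices have $|\beta'_j|<3\tau_t$. Hence (2) gives $\|\bar\beta_M\|^2/\tau_t^2\le V_t/20$.

A remaining index with $a=|\bar\beta_j|/\tau_t$ contributes at most $2a+4a^2$ to $V_{t-1}$. This is at most $26a$ if $a<6$, and at most $5a^2$ otherwise. Consequently,
$$V_{t-1}\le V_t/4+26w_t.$$
If $t\le0$, failure and (11) imply $V_t>104w_t$. In all cases, therefore,
$$V_{t-1}\le V_t/2+26w_t\mathbf 1\{t\ge1\}. \tag{13}$$
Summing (13) over the stages so far gives $\sum_{r=t-1}^JV_r\le(2+314+312)\bar k$. This completes the induction.

If all stages before $t=-i\le0$ fail, then (12) and (13) give $V_{-i}\le628\bar k2^{-i}$. Such a stage cannot fail in either of the following situations.

- It is the last stage. Then $\lambda\tau_t\le2^i\lambda^2/L$, and (11) gives $\Gamma\le R_0$.
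- We have $2^i\ge628\bar k$. Then $V_t\le1$, so $|\bar\beta_j|\le\tau_0$ on $\bar F-S$. Thus $V_t\le2W/\tau_0$ and $\Gamma\le4\lambda W$.

Hence some stage does not fail, and the first such stage has $2^i\le1256\bar k$ and $K\le1256\bar k$. Its candidate has the stated properties. ∎

## Appendix C: Properties of Sub-Gaussian Noise

The first lemma is a standard union bound. Its moment calculation follows [24].

*Lemma C.1:* With probability at least $1-\eta$, every $F$, with $\nu=|F-\bar F|$, satisfies
$$\|P_{F\cup\bar F}\xi\|^2\le6\bar k+4\nu\ln\frac{8d}{\bar k+\nu}+4\ln\frac2\eta.$$

*Proof:* Let $P$ be a projection of rank $r$, and let $v$ be an independent standard Gaussian vector. Then
$$\mathbf Ee^{\|P\xi\|^2/4}=\mathbf Ee^{v^\top P\xi/\sqrt2}\le\mathbf Ee^{\|Pv\|^2/4}=2^{r/2}. \tag{14}$$
Thus $\|P\xi\|^2\le2r\ln2+4x$, except with probability $e^{-x}$.

For each $\nu$, there are at most $(ed/\nu)^\nu$ choices of $F-\bar F$, and one choice when $\nu=0$. Take $x=\nu\ln(2ed/\nu)+\ln(2/\eta)$ and sum the failure probabilities. The result follows from $\nu\ln(1+\bar k/\nu)\le\bar k$ and $2\sqrt2e<8$. ∎

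The Gaussian perturbation in Fig. 2 serves only to provide the following concentration property.

*Lemma C.2:* There is an absolute constant $c_0\ge1$ such that $\zeta=\xi+w$ satisfies
$$\Pr\big[\phi(\zeta)-\mathbf E\phi(\zeta)\ge\sqrt{c_0x}\big]\le e^{-x}$$
for every 1-Lipschitz function $\phi$ and every $x\ge0$.

*Proof:* We use the following consequence of [25, Theorem 1]. Suppose that the distributions $\mu_x$ all satisfy a logarithmic Sobolev inequality with constant $A$. Suppose also that $\mathbf E[(1+\chi^2(\mu_Z\|\mu_{Z'}))^2]\le A'$ for independent, identically distributed $Z,Z'$. Then the mixture $\mathbf E\mu_Z$ satisfies a logarithmic Sobolev inequality with a constant depending only on $A$ and $A'$.

Take $\mu_x=N(x,16)$ and $Z=\xi_i$. The expectation in question equals $\mathbf Ee^{(Z-Z')^2/8}$, which is at most $\sqrt2$ by (14). Thus each $\zeta_i$ satisfies the inequality with an absolute constant. Tensorization and Herbst's argument [26, Chapter 5] give the lemma. ∎

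*Lemma C.3:* For a fixed set $S$, let $N(S)$ be the distance from $\zeta$ to
$$\mathcal C_S=\{v:\ P_{S\cup\bar F}v=0,\ \|X^\top v\|_\infty\le\lambda/2\}.$$
Then $N(S)^2\le C(|S|+\bar k+x)$, except with probability $e^{-x}$.

*Proof:* Put $P=P_{S\cup\bar F}$. We have $\mathbf E\|P\zeta\|^2\le17(|S|+\bar k)$. By Lemma C.2, $(I-P)\zeta\notin\mathcal C_S$ with probability at most $2de^{-\lambda^2/(4c_0)}\le1/4$. Together with Markov's inequality, this shows that $N(S)^2\le68(|S|+\bar k)$ with probability at least $1/2$.

The function $N(S)$ is 1-Lipschitz in $\zeta$. Lemma C.2 applied to $-N(S)$ gives $\mathbf EN(S)\le\sqrt{68(|S|+\bar k)}+\sqrt{c_0}$. Applying it to $N(S)$ completes the proof. ∎

The last lemma shows that the sets chosen by Fig. 2 behave almost like fixed sets.

*Lemma C.4:* There is an absolute constant $c_1$ such that, with probability at least $1-\eta$, all candidates $(\beta,S,b)$ satisfy
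$$N(S)^2\le c_1\big(b+\bar k+\ln^2(e/\eta)\big).$$

The candidates do not depend on $c_1$, which enters only in (4).

*Proof:* Choose a deterministic $J'$ with $\Pr[J>J']\le\eta/2$, and analyze runs that start at $J'$. At a stage $t>J$, comparison with $\beta=0$ gives $\|z\|^2\le\gamma\|\tilde y\|^2/\lambda^2\le2^{J-t}$. Such stages select nothing and add at most one to $K$ in total. It therefore suffices to treat the extended runs.

Fix a run $g$. Put $x=g+\ln(32/\eta)$ and $x_t=x+|t|$. Write $\gamma_t$, $S_t$ and $z_t$ for the values at stage $t$, with $S_t$ taken before the update. Define
$$L_t=2L/\sqrt{\gamma_t},\qquad\alpha_t=\sqrt{\gamma_t}/24=c_0\gamma_tL_t/\lambda^2.$$

*Step 1: A reference process.* Fix $t$ and $S$. Let $\beta,\beta'$ solve (3) for responses $\tilde y,\tilde y'$. Their optimality conditions give
$$\|X(\beta-\beta')\|^2+\gamma_t\|(\beta-\beta')_{S^c}\|^2\le(\tilde y-\tilde y')^\top X(\beta-\beta').$$
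Hence $z$ is a well-defined function of $\tilde y$, with Lipschitz constant at most $\sqrt{\gamma_t}/\lambda$. Let $\bar z=\bar z(t,S)$ be its expectation with $S$ held fixed.

Condition on all the thresholds, which does not change the law of $\zeta$. We define a probability distribution $\pi$ on selection histories that does not depend on $\zeta$. In state $(t,S)$, the default decision for $j\notin S$ is to select it if $\bar z_j\ge u_{t,j}$. Under $\pi$, each default decision is reversed independently with probability $o_j/(1+o_j)$, where
$$o_j=\exp\big(-L_t(\bar z_j-u_{t,j})^2\big).$$

For a history through stage $t$, let $e^{-\ell_t}$ be its probability under $\pi$, with $\ell_{J'+1}=0$. Let $B_t$ be the set of reversed decisions at stage $t$, and put
$$I_t=\frac{\lambda^2}{c_0\gamma_t}\sum_{j\in B_t}(\bar z_j-u_{t,j})^2,\qquad Z_t=\sum_{j\notin S_t}o_j.$$
Since $\ln(1+o_j)\le o_j$,
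$$0\le\ell_t-\ell_{t+1}\le\alpha_tI_t+Z_t. \tag{15}$$
Let $\bar Z_t$ be the expectation of $Z_t$ over the thresholds of stage $t$ alone.

*Step 2: Four estimates.* Except with probability $8e^{-x}$, the actual history satisfies the following for all $t$:
$$I_t\le\ell_t+x_t, \tag{16}$$
$$\|\bar z(t,S_t)\|^2\le2\|z_t\|^2+2(\alpha_t/L_t)(\ell_{t+1}+x_t), \tag{17}$$
$$N(S_t)^2\le C(|S_t|+\bar k+\ell_{t+1}+x), \tag{18}$$
$$\sum_{r\ge t}Z_r\le2\sum_{r\ge t}\bar Z_r+x. \tag{19}$$
We prove the first three conditionally on the thresholds.

For (16), fix a history through stage $t$. Let $v_j=u_{t,j}-\bar z_j$ on $B_t$, and $v_j=0$ elsewhere. If this history occurs, then $u_{t,j}$ lies between $\bar z_j$ and $z_j$ for every $j\in B_t$. Hence $v^\top(z-\bar z)\ge\|v\|^2$. By Lemma C.2, the history occurs with probability at most $e^{-I_t}$. If it violates (16), this is at most $e^{-x_t}$ times its probability under $\pi$. Summing over histories bounds the failure probability by $e^{-x_t}$.

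For (17), fix a history through stage $t+1$. We have $\|\bar z\|\le\mathbf E\|z\|$. Lemma C.2 applied to $-\|z\|$ shows that (17) fails for this history with probability at most $e^{-\ell_{t+1}-x_t}$. Again the sum over histories is at most $e^{-x_t}$.

For (18), let $\pi(S)$ be the probability that the reference process visits $S$. Its sets increase, so $\sum_{|S|=m}\pi(S)\le1$ for each $m$. Apply Lemma C.3 to every $S$, with failure probability $\pi(S)e^{-|S|-x}$. These probabilities sum to at most $2e^{-x}$. Since $\pi(S_t)\ge e^{-\ell_{t+1}}$, we obtain (18).

For (19), condition instead on $\tilde y$, and reveal the thresholds one stage at a time. Given the past, the $o_j$ are independent and lie in $[0,1]$. Thus the conditional expectation of $e^{Z_t}$ is at most $e^{2\bar Z_t}$. The maximal inequality for nonnegative supermartingales gives (19), except with probability $e^{-x}$.

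The total failure probability is at most $(3+2\sum_te^{-|t|})e^{-x}\le8e^{-x}$, as claimed.

*Step 3: Growth of the description length.* There are at most $\|\bar z\|^2$ indices with $\bar z_j\ge1$. By the Gaussian integral, each contributes at most $\sqrt{\pi/L_t}\le2/\sqrt{L_t}$ to $\bar Z_t$. Every other index contributes at most $e^{-L_t}$, and $de^{-L_t}\le e^{-L_t/2}\le\sqrt{\gamma_t}$. Since $L_t\ge4$, (17) gives
$$2\bar Z_t\le8\|z_t\|^2/\sqrt{L_t}+\alpha_t(\ell_t+x_t)+2\sqrt{\gamma_t}.$$
Combining this with (15), (16) and (19), we obtain
$$\ell_t\le x+\sum_{r\ge t}\Big[\frac{8\|z_r\|^2}{\sqrt{L_r}}+2\alpha_r(\ell_r+x_r)+2\sqrt{\gamma_r}\Big]. \tag{20}$$

Fix $t$, and put $i=\max(-t,0)$ and $K_t=\sum_{r\ge t}\|z_r\|^2$. The length of the run ensures that $2^i\le2^{g+1}L$, and hence $L_r\ge2^{i/2}$ for all $r$. Moreover,
$$\sum_{r\ge t}\sqrt{\gamma_r}\le4+i,\qquad\sum_{r\ge t}|r|\sqrt{\gamma_r}\le9+i^2.$$
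Therefore (20) shows that, for all $t'\ge t$,
$$\ell_{t'}\le A+2\sum_{r\ge t'}\alpha_r\ell_r,\qquad A=8\cdot2^{-i/4}K_t+C(1+i)^2x.$$

From stage $t'+1$ to stage $t'$, the right side grows by a factor of at most $(1-2\alpha_{t'})^{-1}\le e^{4\alpha_{t'}}$. It follows that
$$\ell_t\le Ae^{(4+i)/6}\le2\cdot2^{i/4}A\le16K_t+C2^{i/2}x\le16K_t+C(2^i+x^2).$$

Use this bound for $\ell_{t+1}$ in (18), together with $|S_t|\le K_{t+1}/4$. The value of $K$ in the candidate recorded at stage $t$ is at least $K_{t+1}-1$, and $x^2\le C(g^2+\ln^2(e/\eta))$. This proves the required bound for run $g$. The zero candidate is covered by (18) with $g=0$ and $t=J'$.

Finally, the failure probabilities of all runs sum to at most $\sum_{g\ge0}8e^{-g}\eta/32\le\eta/2$. ∎

## References

[1] T. Zhang, "Adaptive forward-backward greedy algorithm for learning sparse representations," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

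[2] T. Zhang, "Sparse recovery with orthogonal matching pursuit under RIP," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[3] E. Livshitz and V. Temlyakov, "Sparse approximation and recovery by greedy algorithms," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[4] R. Somani, C. Gupta, P. Jain, and P. Netrapalli, "Support recovery for orthogonal matching pursuit: Upper and lower bounds," in *NeurIPS*, 2018.

[5] K. Axiotis and M. Sviridenko, "Sparse convex optimization via adaptively regularized hard thresholding," *J. Mach. Learn. Res.*, vol. 22, 2021.

[6] H. Lin, V. Mirrokni, and D. P. Woodruff, "The condition-number barrier in sparse least squares," arXiv:2608.02588, 2026.

[7] V. Koltchinskii, K. Lounici, and A. B. Tsybakov, "Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion," *Ann. Statist.*, vol. 39, 2011.

[8] P. C. Bellec, G. Lecué, and A. B. Tsybakov, "Slope meets Lasso: Improved oracle bounds and optimality," *Ann. Statist.*, vol. 46, 2018.

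[9] T. Zhang, "Analysis of multi-stage convex relaxation for sparse regularization," *J. Mach. Learn. Res.*, vol. 11, 2010.

[10] L. Feng and C.-H. Zhang, "Sorted concave penalized regression," *Ann. Statist.*, vol. 47, 2019.

[11] M. Ndaoud, "Scaled minimax optimality in high-dimensional linear regression: A non-convex algorithmic regularization approach," arXiv:2008.12236, 2020.

[12] Y. Zhang, Z. Li, S. Liu, X. Wang, and J. Yin, "Rethinking hard thresholding pursuit: Full adaptation and sharp estimation," arXiv:2501.02554, 2025.

[13] X. Shen, W. Pan, and Y. Zhu, "Likelihood-based selection and sharp parameter estimation," *J. Amer. Statist. Assoc.*, vol. 107, 2012.

[14] Y. Guo, Z. Zhu, and J. Fan, "Best subset selection is robust against design dependence," arXiv:2007.01478, 2020.

[15] L. Birgé and P. Massart, "Gaussian model selection," *J. Eur. Math. Soc.*, vol. 3, 2001.

[16] J. Zhu, C. Wen, J. Zhu, H. Zhang, and X. Wang, "A polynomial algorithm for best-subset selection problem," *Proc. Natl. Acad. Sci. USA*, vol. 117, 2020.

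[17] J.-Y. Audibert, "Progressive mixture rules are deviation suboptimal," in *NIPS*, 2007.

[18] H. Zou and T. Hastie, "Regularization and variable selection via the elastic net," *J. Roy. Statist. Soc. B*, vol. 67, 2005.

[19] D. Dai, P. Rigollet, and T. Zhang, "Deviation optimal learning using greedy Q-aggregation," *Ann. Statist.*, vol. 40, 2012.

[20] P. C. Bellec and A. B. Tsybakov, "Bounds on the prediction error of penalized least squares estimators with convex penalty," in *Modern Problems of Stochastic Analysis and Statistics*. Springer, 2017.

[21] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell, "Reproducibility in learning," in *STOC*, 2022.

[22] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, "Generalization in adaptive data analysis and holdout reuse," in *NIPS*, 2015.

[23] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

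[24] D. Hsu, S. M. Kakade, and T. Zhang, "A tail inequality for quadratic forms of subgaussian random vectors," *Electron. Commun. Probab.*, vol. 17, 2012.

[25] H.-B. Chen, S. Chewi, and J. Niles-Weed, "Dimension-free log-Sobolev inequalities for mixture distributions," *J. Funct. Anal.*, vol. 281, 2021.

[26] M. Ledoux, *The Concentration of Measure Phenomenon*. Amer. Math. Soc., 2001.
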